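# Backpropagation in Max-Aggregation Graph Neural Networks on Large Random Graphs: Unbiased but Not Convergent

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a large random graph, a message-passing network with max aggregation is close to a continuous network. We ask whether this is also true of the gradient computed by backpropagation. It is not: for an open set of two-layer networks, the two gradients stay a constant distance apart. Our main result is that backpropagation is nevertheless asymptotically unbiased. For max networks built from the usual activations and smooth kernels, of any depth, width and latent dimension, the expected gradient converges to the continuous gradient outside a lower-dimensional set of parameters. The proof combines a stratification of the continuous network with the low sensitivity of bounded-depth Boolean circuits. As a consequence, gradient descent with a new graph at each step follows the continuous gradient flow. In contrast, gradient descent with small steps on a single graph can stay forever within $O((\ln n/n)^{1/d})$ of its initialization, even when the continuous loss is a strongly convex quadratic.

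## 1 Introduction

Message-Passing Graph Neural Networks (MPGNNs) update each node of a graph by aggregating messages from its neighbors. Their behavior on large graphs is often studied with latent position models, in which the nodes are $n$ random points of a set $\mathcal X\subset\mathbb R^d$. As $n$ grows, the network approaches a continuous counterpart acting on functions over $\mathcal X$ (Keriven et al., 2020; Ruiz et al., 2020). Cordonnier et al. (2024) extended this theory to generic aggregations, and found that the maximum stands apart. Its bounded differences do not tend to zero, and a separate argument gives the rate $(\ln n/n)^{1/d}$.

These theorems concern the forward pass. To describe training, one also needs the backward pass, and here the maximum creates a specific difficulty. A max layer produces kinks, at the points where several distant neighbors tie. The next layer may attain its maximum exactly on a kink, and this can persist under perturbation. On a finite graph, backpropagation follows only one of the tied neighbors, chosen by the arrangement of the nodes at scale $n^{-1/d}$. *What, then, does backpropagation compute on a large random graph?*

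**Contributions.** We show that it computes a random vector which need not concentrate, but whose mean is asymptotically correct.

- Theorem 6, our main result, states that the expected output of backpropagation converges to the gradient of the continuous network at all regular parameters. For the usual architectures, these form an open dense set of full measure (Proposition 4). We assume neither uniqueness nor non-degeneracy of the maximizers.
- Its probabilistic ingredient is Theorem 5: resampling one node changes the output by $n^{-1-1/d}$ on average, up to logarithms. This is smaller than the order $1/n$ of mean aggregation, although the worst-case differences of the maximum are of order one.
- Theorem 10 gives an open set of networks for which the gradient does not converge, the loss has at least of order $n/\ln n$ strict local minima, and gradient descent with small steps freezes. Corollary 8 shows that, at regular parameters, resampling the graph restores the continuous dynamics.

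**Related work.** The closest works are Cordonnier et al. (2024), whose max networks we study, and Cerviño et al. (2023), who bound the expected distance between discrete and continuous gradients for convolutional networks. Yan et al. (2026) prove convergence of adjoints for graph neural differential equations. Theorem 10 shows that convergence of this kind fails for max aggregation. The forward theory has been developed further by Levin et al. (2025) and Keriven and Viegas (2026). We know of no earlier result on the limit of backpropagation through max aggregation on random graphs.

Derivatives of optimal values are a classical subject. For a single maximum they are given by the theorem of Danskin (1967), and for min-max problems they involve Lagrange multipliers (Bonnans and Shapiro, 2000). Meitz and Shapiro (2025) study min-max problems with a sampled objective, whereas here the feasible sets are sampled. Schechtman (2024) shows that the gradients of a *definable* family of approximations converge on an open dense set. Random discretizations are not such a family, and they violate this conclusion.

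We borrow several ideas. Lemma 12 is an envelope argument in the spirit of Bolte et al. (2007) and Pauwels (2021). Vector fields tangent to strata come from the proof of Thom's isotopy lemma (Mather, 2012). The sensitivity bound for circuits is due to Linial et al. (1993) and Boppana (1997), and GNNs were related to bounded-depth circuits, for other purposes, by Grohe (2023). The pinning of a gradient flow by small oscillations is known in the theory of "wiggly energies" (Abeyaratne et al., 1996).

**Outline.** Section 2 fixes the notation. Section 3 defines max networks and their backward pass. Section 4 contains the main theorem and its corollaries, and Section 5 treats training on a single graph. The longer proofs are in Appendices A to C, and the results we quote are stated in Appendix D.

## 2 Notations and Definitions

We write $|\cdot|$ for the Euclidean norm and set $\varepsilon_n=(\ln n/n)^{1/d}$. Subscripts index nodes, and superscripts in parentheses index the successive features of a network. The trainable parameter is $\theta\in\mathbb R^p$. Constants $C$ may change from line to line. They may depend on the model, the network and a compact set containing $\theta$, but not on $n$.

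### 2.1 Random Graph Models

The latent space $\mathcal X\subset\mathbb R^d$ is the closure of a bounded open set with Lipschitz boundary. The probability measure $P$ has a continuous density $q>0$ on $\mathcal X$. The nodes $X_1,\dots,X_n$ are independent with law $P$. As in Cordonnier et al. (2024), the graph is complete, with weights $W(X_i,X_j)$ for a kernel $W$.

The *covering radius* $r$ is the least number such that every closed ball of radius $r$ centered in $\mathcal X$ contains at least two nodes. By Lemma 16, $r\le C\varepsilon_n$ with high probability.

### 2.2 Definable Sets and Functions

"Definable" means definable in a fixed o-minimal expansion of the real field (van den Dries and Miller, 1996). The reader may think of the sets and functions described by polynomials, $\exp$, $\ln$, inequalities and quantifiers (Wilkie, 1996). This covers polytopes and balls, Gaussian and polynomial kernels, and the sigmoid, tanh, softplus and ReLU activations.

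## 3 Max Message-Passing Networks and Their Backward Pass

It is convenient to compute the scalar features of a network one at a time. We write $z^{(<s)}=(z^{(1)},\dots,z^{(s-1)})$.

**Definition 1 (Max network).** A max network is a list $\mathcal G_1,\dots,\mathcal G_S$, where $\mathcal G_s$ is a finite nonempty set of real $C^1$ functions $g(x,y,\zeta,\zeta',\theta)$ on $(\mathbb R^d)^2\times(\mathbb R^{s-1})^2\times\mathbb R^p$. Its discrete and continuous features are

$$z_i^{(s)}=\max_{j\ne i,\ g\in\mathcal G_s} g\big(X_i,X_j,z_i^{(<s)},z_j^{(<s)},\theta\big),\tag{1}$$

$$f^{(s)}(x,\theta)=\max_{y\in\mathcal X,\ g\in\mathcal G_s} g\big(x,y,f^{(<s)}(x,\theta),f^{(<s)}(y,\theta),\theta\big).\tag{2}$$

Its discrete and continuous losses are

$$\mathcal L_n(\theta)=\frac1n\sum_{i=1}^n z_i^{(S)},\qquad \mathcal L(\theta)=\int f^{(S)}(x,\theta)\,dP(x).$$

**Example 1 (Max convolution).** The max layer of Cordonnier et al. (2024) is the coordinate-wise maximum $\max_{j\neq i}W(X_i,X_j)\,m(z_j,\theta)$. A stack of such layers is a max network when $W$ and the input signal are $C^1$ and each message function $m$ is $C^1$ or a ReLU perceptron. Indeed, a function $g$ that ignores $y$ and $\zeta'$ performs a smooth node-wise operation, and a pair $\mathcal G_s=\{0,g\}$ performs a ReLU.

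**Example 2 (Readouts and losses).** The pair $\mathcal G_s=\{\zeta_{s-1},\zeta'_{s-1}\}$ computes the max readout $\max_j z_j^{(s-1)}$ at every node. Thus $\mathcal L_n$ can be a graph-level loss as well as an average of node-level losses.

*Backpropagation* selects a maximizing pair $(j,g)$ in (1) for each $s$ and $i$, and applies the chain rule. It returns the vectors $B_i^{(s)}\in\mathbb R^p$ and $\overline B_n$ given by

$$B_i^{(s)}=\nabla_\theta g+B_i^{(<s)}\nabla_\zeta g+B_j^{(<s)}\nabla_{\zeta'}g,\qquad \overline B_n(\theta)=\frac1n\sum_{i=1}^nB_i^{(S)}.\tag{3}$$

Here $B_i^{(<s)}$ is a $p\times(s-1)$ matrix, and the derivatives of $g$ are taken at the argument in (1). Ties are broken by an arbitrary measurable rule. In a max readout, all nodes select the same maximizing node.

The estimate (4) below is a deterministic form of the forward convergence proved by Cordonnier et al. (2024).

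**Proposition 2 (Forward pass).** *For $\theta$ in a compact set, $z_i^{(s)}$, $f^{(s)}$ and $B_i^{(s)}$ are bounded by $C$. The function $f^{(s)}$ is Lipschitz in $(x,\theta)$, the function $z_i^{(s)}$ is Lipschitz in $(X_1,\dots,X_n,\theta)$, and*

$$|z_i^{(s)}-f^{(s)}(X_i,\theta)|\le Cr.\tag{4}$$

*For fixed nodes, $B_i^{(s)}=\nabla_\theta z_i^{(s)}$ for almost every $\theta$.*

*Proof.* We use induction on $s$. The functions $g$ are evaluated on a compact set, and a maximum of $C$-Lipschitz functions is $C$-Lipschitz. This gives the bounds and the Lipschitz properties. Replacing the earlier discrete features by the continuous ones changes (1) by at most $Cr$, and every $y\in\mathcal X$ is within $r$ of some $X_j$ with $j\ne i$. This gives (4).

By Rademacher's theorem, all the $z_i^{(s)}$ are differentiable at almost every $\theta$. At such a point, freeze the selected pair $(j,g)$. The function $z_i^{(s)}-g(X_i,X_j,z_i^{(<s)},z_j^{(<s)},\theta)$ is nonnegative and vanishes there, so its gradient is zero. Hence the true gradients satisfy (3). ∎

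The continuous features have kinks, which move with $\theta$. We call parameters regular when the kinks move smoothly. Let $\pi(x,\theta)=\theta$.

**Definition 3 (Regular parameters).** An open set $\Omega\subset\mathbb R^p$ is *regular* if $\mathcal X\times\Omega$ can be partitioned into finitely many $C^1$ submanifolds, called strata, with the following properties. Here $T_\xi$ is the tangent space at $\xi$ of the stratum containing $\xi$.

1. Every $f^{(s)}$ is $C^1$ on every stratum.
2. $\pi(T_\xi)=\mathbb R^p$ for all $\xi$.
3. (Whitney's condition (a).) If $\xi_k\to\xi$ in $\mathcal X\times\Omega$ and $w\in T_\xi$, then $\operatorname{dist}(w,T_{\xi_k})\to0$.

We denote by $U$ the union of the strata of dimension $d+p$, which is an open set.

By property 2, for each $\theta\in\Omega$ the set $\{x\in\mathcal X:(x,\theta)\notin U\}$ is a finite union of manifolds of dimension less than $d$. It is therefore $P$-null. By dominated convergence, $\mathcal L$ is $C^1$ on $\Omega$ and $\nabla\mathcal L=\int\nabla_\theta f^{(S)}\,dP$.

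**Proposition 4 (Almost all parameters are regular).** *If $\mathcal X$ and all the functions $g$ are definable, there is a regular open set whose complement is definable and has dimension less than $p$.*

*Proof.* The $f^{(s)}$ are definable by (2). Theorem 17 gives a definable stratification of $\mathcal X\times\mathbb R^p$ of class $C^{d+1}$ with properties 1 and 3. The strata have dimension at most $d+p$, so Sard's theorem applies to the restriction of $\pi$ to each of them. The critical values form a definable null set. This set and its closure have dimension less than $p$. Take for $\Omega$ the complement of the closure. ∎

## 4 Continuous Gradients as Limits of Expected Discrete Gradients

### 4.1 The Average Differences of a Max Network

Moving one node can change the output of a max network by a constant. The next theorem shows that the average change is $o(1/n)$.

**Theorem 5 (Average differences).** *Fix $X_1=x$ and let $Z=z_1^{(S)}$. Let $Z'$ be the same quantity after $X_2$ is replaced by an independent copy. For $n$ large enough, uniformly over $x\in\mathcal X$ and $\theta$ in a compact set,*

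$$\mathbb E|Z-Z'|\le C\,\frac{\varepsilon_n(\ln n)^{2S-1}}{n}.$$

*Sketch of proof* (full proof in Appendix A). Give each node two candidate positions, and let one random bit choose between them. After rounding, the event $\{Z\ge t\}$ is computed from these bits by an AND/OR circuit of bounded depth and polynomial size. On average, only polylogarithmically many bits are pivotal for such a circuit. By (4), only the thresholds $t$ in a window of length $O(\varepsilon_n)$ matter.

### 4.2 Asymptotic Unbiasedness of Backpropagation

**Theorem 6 (Backpropagation is asymptotically unbiased).** *Let $\Omega$ be a regular open set for a max network. The following limits hold uniformly over the tie-breaking rules.*

- **Equivariant case.** *Uniformly for $(x,\theta)$ in compact subsets of $U$,*
$$\mathbb E\big[B_1^{(S)}\,\big|\,X_1=x\big]\longrightarrow\nabla_\theta f^{(S)}(x,\theta).$$
- **Invariant case.** *Uniformly for $\theta$ in compact subsets of $\Omega$,*
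$$\mathbb E\,\overline B_n(\theta)\longrightarrow\nabla\mathcal L(\theta).$$

*Sketch of proof* (full proof in Appendix B). When $\theta$ moves in a direction $e$, the kinks of all the features are transported by one continuous vector field $v$ on $\mathcal X$. Move the nodes along $v$ at the same time. For this joint motion, all tied branches have the same derivative, so the derivative of the discrete network converges whichever branches are selected.

It remains to subtract the effect of moving the nodes, which can be of order one. By integration by parts, its mean is the response of the expected output to a change in the density of the nodes. Theorem 5 shows that this response vanishes.

**Remark.** Smoothness of the limit cannot replace regularity. Take $\mathcal X=[0,1]$, $\mu_i=\min_{j\ne i}X_j$, and the output $(\theta+\mu_i)_+-(\theta-\mu_i)_+$. The continuous output is identically zero. Yet at $\theta=0$ backpropagation returns $1$ almost surely, for every $n$.

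Knowing the mean often determines the limit law. Define sets $\mathcal B^{(s)}(x,\theta)\subset\mathbb R^p$ by running (3) on the continuous network in all possible ways. That is, $\mathcal B^{(s)}(x,\theta)$ consists of the vectors $\nabla_\theta g+Q\nabla_\zeta g+Q'\nabla_{\zeta'}g$, where $(y,g)$ is a maximizer in (2) and the $k$th columns of $Q$ and $Q'$ belong to $\mathcal B^{(k)}(x,\theta)$ and $\mathcal B^{(k)}(y,\theta)$.

**Corollary 7 (Limit law).** *Let $(x,\theta)\in U$ and condition on $X_1=x$.*

1. *If the points of $\mathcal B^{(S)}(x,\theta)$ are affinely independent, then $B_1^{(S)}$ converges in law to the unique distribution on them with mean $\nabla_\theta f^{(S)}(x,\theta)$.*
2. *If every $g$ is nondecreasing in each coordinate of $\zeta$ and $\zeta'$, then $B_1^{(S)}\to\nabla_\theta f^{(S)}(x,\theta)$ in probability.*

*Proof.* By Lemmas 13 and 16, the distance from the bounded vector $B_1^{(S)}$ to $\mathcal B^{(S)}(x,\theta)$ tends to zero in probability. By Theorem 6, every subsequential limit law has mean $\nabla_\theta f^{(S)}(x,\theta)$. This proves the first claim.

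In the monotone case, induction on $s$ shows that each element of $\mathcal B^{(s)}(x,\theta)$ is the gradient at $\theta$ of a $C^1$ function touching $f^{(s)}(x,\cdot)$ from below there. Since $f^{(S)}(x,\cdot)$ is differentiable at $\theta$, the set $\mathcal B^{(S)}(x,\theta)$ reduces to its gradient. ∎

Thus persistent randomness requires a change of sign in the network. It does not occur with nonnegative weights and increasing activations, as in the experiments of Cordonnier et al. (2024).

**Corollary 8 (Training with resampled graphs).** *Let $\Omega$ be regular, and let $\theta:[0,T]\to\Omega$ solve $\theta'=-\nabla\mathcal L(\theta)$. Suppose that $\nabla\mathcal L$ is Lipschitz near this curve. Set $\theta_0=\theta(0)$ and $\theta_{t+1}=\theta_t-\eta\overline B_n(\theta_t)$, with an independent $n$-node graph at each step. Then*

$$\max_{t\le T/\eta}|\theta_t-\theta(t\eta)|\longrightarrow0$$

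*in probability as $n\to\infty$ and $\eta\to0$, with no relation required between $n$ and $\eta$.*

*Proof.* Stop the iterates when they leave a thin compact tube in $\Omega$ around the curve. Until then, $\overline B_n(\theta_t)$ is the sum of $\nabla\mathcal L(\theta_t)$, a bias, and a bounded martingale difference. By Theorem 6 the bias is at most some $b_n\to0$. By Doob's inequality, the partial sums of $\eta$ times the martingale differences have a maximum of order $\sqrt\eta$ in $L^2$. The discrete Gronwall inequality bounds the maximal error up to the stopping time by $C(b_n+\sqrt\eta)$ in $L^2$. In particular, the probability of leaving the tube tends to zero. ∎

## 5 Training on a Single Graph

The expectation in Theorem 6 and the resampling in Corollary 8 are both necessary, already for two max convolutions with a Gaussian kernel.

**Example 3 (A two-layer network).** Let $\mathcal X$ be a regular simplex centered at $0$, with unit vertices $a_0,\dots,a_d$. Thus $\sum_ka_k=0$ and $a_k\cdot a_l=-1/d$ for $k\ne l$. Take $p=d$, the input signal $f^{\rm in}(x)=x$, and

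$$W(x,y)=e^{-|x-y|^2/2},\qquad m^{(1)}(w,\theta)=e^{|w|^2-\theta\cdot w+|\theta|^2},\qquad m^{(2)}(z,\theta)=1/z.$$

The network and its loss are

$$z_i^{(1)}=\max_{j\ne i}W(X_i,X_j)\,m^{(1)}(f^{\rm in}(X_j),\theta),\qquad z_i^{(2)}=\max_{j\ne i}W(X_i,X_j)\,m^{(2)}(z_j^{(1)},\theta),$$

$$\mathcal L_n=-\ln\max_iz_i^{(2)}.$$

For $|\theta|\le1$, the arguments of $1/z$ and $\ln$ stay in a compact subset of $(0,\infty)$. We modify these two functions away from that set so that they are $C^1$ on $\mathbb R$.

**Proposition 9.** *In Example 3, the interior of $\mathcal X$ is a regular set of parameters, and $\mathcal L(\theta)=\frac12(1+|\theta|^2)$ there. For every such $\theta$, $\overline B_n(\theta)$ converges in law to $2\theta-Y$, where*

$$\mathbb P(Y=a_k)=\frac{1+d\,a_k\cdot\theta}{d+1},\qquad 0\le k\le d.$$

The proof is in Appendix C.1. The probabilities are the barycentric coordinates of $\theta$. They are also the Lagrange multipliers of the min-max problem that defines $\mathcal L(\theta)$, and they do not depend on $P$. For $d=1$, $0<\theta<1/2$ and large $n$, backpropagation has the wrong sign more often than the right one.

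By Corollary 8, gradient descent with resampled graphs follows the curve $e^{-t}\theta_0$. On one graph it behaves very differently, and this behavior is stable under perturbation of the network.

**Theorem 10 (Non-convergence and freezing).** *There are $b,\delta,C>0$ with the following property. Perturb $W$, $f^{\rm in}$, $m^{(1)}$ and $m^{(2)}$ in Example 3 by functions of $C^1$ norm at most $\delta$. For $n$ large enough, with probability at least $1-2n^{-3}$, the following hold for all $|\theta_0|\le b$.*

1. *We have $|\overline B_n(\theta_0)|\ge 9/10$, whereas $\mathcal L$ is $\frac1{10}$-Lipschitz on $\{|\theta|\le 2b\}$.*
2. *$\mathcal L_n$ has a strict local minimum within $C\varepsilon_n$ of $\theta_0$. In particular, the number of its strict local minima is at least of order $n/\ln n$.*
3. *For every step size $0<\eta\le n^{-1/d}(\ln n)^{-d-2}$, the iterates $\theta_{t+1}=\theta_t-\eta\overline B_n(\theta_t)$ on the fixed graph satisfy*
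$$\sup_{t\ge0}|\theta_t-\theta_0|\le C\varepsilon_n.$$

The proof is in Appendix C.2. Table 1 collects the results.

| Quantity | Behavior for max aggregation | Reference |
|---|---|---|
| Features | converge at rate $\varepsilon_n$ | Cordonnier et al. (2024) |
| Worst-case differences | need not tend to zero | Cordonnier et al. (2024) |
| Average differences | $o(1/n)$ | Theorem 5 |
| Expected gradient | converges at regular parameters | Theorem 6 |
| Gradient | can have a random limit | Proposition 9 |
| Descent on resampled graphs | follows the continuous flow | Corollary 8 |
| Descent on one graph | can freeze | Theorem 10 |

*Table 1: Forward and backward behavior of max networks.*

## 6 Conclusion

On a large random graph, backpropagation through a max network is a stochastic gradient of the continuous network. Its bias vanishes, but its variance need not. With resampled graphs this noise averages out. On a single graph it is part of the loss landscape, and it can stop the training.

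Several questions remain open. Theorem 6 gives no rate, and we prove the existence of a limit law only under the hypotheses of Corollary 7. We do not treat discontinuous kernels, or networks that mix max and mean aggregation in their hidden layers. We also do not know whether step sizes much larger than $\varepsilon_n$ restore the continuous dynamics on a single graph.

## Appendix A. Proof of Theorem 5

Let $X_k^0,X_k^1$, for $2\le k\le n$, be independent with law $P$, and set $X_1^0=X_1^1=x$. Let $\omega$ be uniform on $\{0,1\}^n$ and independent of them, and let $\omega^k$ be $\omega$ with its $k$th bit flipped. Denote by $Z(\omega)$ the output at node 1 when node $k$ is placed at $X_k^{\omega_k}$ for all $k$. For each $k\ge2$, the pair $(Z(\omega),Z(\omega^k))$ has the law of $(Z,Z')$.

**Rounding.** Let $\tau=n^{-2}$, and let $\lfloor\cdot\rfloor_\tau$ round down to $\tau\mathbb Z$. For $1\le i\le n$ and $a\in\{0,1\}$, define

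$$\tilde z^{(s)}_{i,a}(\omega)=\max_{j\ne i,\ g\in\mathcal G_s}\Big\lfloor g\big(X_i^a,X_j^{\omega_j},\tilde z^{(<s)}_{i,a},\tilde z^{(<s)}_{j,\omega_j},\theta\big)\Big\rfloor_\tau .$$

By induction on $s$, these values lie in $\Gamma=\tau\mathbb Z\cap[-C,C]$, and $\tilde z^{(s)}_{i,\omega_i}$ is within $C\tau$ of the exact feature of node $i$. Also $\tilde z^{(s)}_{1,0}=\tilde z^{(s)}_{1,1}$. Hence $\tilde Z=\tilde z^{(S)}_{1,0}$ satisfies $|\tilde Z-Z|\le C\tau$.

**The circuit.** Fix all the candidate positions. For $t\in\tau\mathbb Z$, the event $\{\tilde z^{(s)}_{i,a}\ge t\}$ is the union of the events

$$\{\omega_j=a'\}\cap\{\tilde z^{(<s)}_{i,a}=\zeta\}\cap\{\tilde z^{(<s)}_{j,a'}=\zeta'\}.$$

The union runs over all $j\ne i$, $a'\in\{0,1\}$ and $\zeta,\zeta'\in\Gamma^{s-1}$ such that $\max_{g\in\mathcal G_s} g(X_i^a,X_j^{a'},\zeta,\zeta',\theta)\ge t$. This index set does not depend on $\omega$.

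An equality $\tilde z=u$ is the conjunction of $\tilde z\ge u$ and the negation of $\tilde z\ge u+\tau$. Each threshold event of level $s$ is therefore an OR of polynomially many ANDs, whose inputs are bits, threshold events of lower levels, and their negations. Only $O(n^3)$ threshold events are needed. It follows that $h_t(\omega)=\mathbf 1\{\tilde Z(\omega)\ge t\}$ has a circuit of depth at most $2S$ and size at most $n^C$. Theorem 19 gives, for every choice of the candidate positions,

$$\sum_k\mathbb P_\omega\big(h_t(\omega)\ne h_t(\omega^k)\big)\le C(\ln n)^{2S-1}.\tag{5}$$

**Summing over thresholds.** We have

$$|\tilde Z(\omega)-\tilde Z(\omega^k)|=\tau\sum_{t\in\Gamma}\mathbf 1\{h_t(\omega)\ne h_t(\omega^k)\}.$$

By (4) and Lemma 16, outside an event of probability $2n^{-3}$, both $\tilde Z(\omega)$ and $\tilde Z(\omega^k)$ lie within $C\varepsilon_n$ of $f^{(S)}(x,\theta)$. Only a deterministic set of $O(\varepsilon_n/\tau)$ thresholds then contributes. Using (5) and the boundedness of $\tilde Z$, we obtain

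$$(n-1)\,\mathbb E|Z-Z'|\le C\varepsilon_n(\ln n)^{2S-1}+Cn^{-2}+Cn\tau.$$

Since $n\tau=1/n\le\varepsilon_n$, the theorem follows. ∎

## Appendix B. Proof of Theorem 6

Fix a unit vector $e\in\mathbb R^p$ and a compact set $K\subset U$. Let $\nu$ be the outer normal to $\partial\mathcal X$, which exists almost everywhere.

**Lemma 11 (A field that follows the kinks).** *There is a continuous map $v:\mathcal X\times\Omega\to\mathbb R^d$ that vanishes on $K$ and satisfies $(v(\xi),e)\in T_\xi$ for all $\xi$. For every $\theta\in\Omega$, $v(\cdot,\theta)\cdot\nu=0$ almost everywhere on $\partial\mathcal X$.*

*Proof.* The set $A(\xi)=\{w:(w,e)\in T_\xi\}$ is an affine space, nonempty by property 2 of Definition 3. Let $\xi_k\to\xi$ and $w\in A(\xi)$. Choose a linear map $\sigma:\mathbb R^p\to T_\xi$ with $\pi\sigma=\mathrm{id}$ and $\sigma e=(w,e)$. Let $\Pi_k$ be the orthogonal projection onto $T_{\xi_k}$. Property 3 gives $\Pi_k\sigma\to\sigma$, so $\pi\Pi_k\sigma$ is invertible for large $k$. The vector $\Pi_k\sigma(\pi\Pi_k\sigma)^{-1}e$ lies in $T_{\xi_k}$, projects to $e$, and tends to $(w,e)$. Thus $A$ is lower semicontinuous, and Theorem 18 provides a continuous selection.

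On $U$ we have $A(\xi)=\mathbb R^d$. We may therefore multiply the selection by a continuous function equal to $0$ on $K$ and to $1$ outside $U$. This defines $v$.

Let $M$ be the stratum of $(x,\theta)$. Since $\pi|_M$ is a submersion, $M\cap\pi^{-1}(\theta+\mathbb Re)$ is a manifold, and $(v(x,\theta),e)$ is tangent to it. Hence there is a $C^1$ curve $x(t)$, defined for small $t$ of both signs, with

$$(x(t),\theta+te)\in M,\qquad x(0)=x,\qquad x'(0)=v(x,\theta).\tag{6}$$

This curve stays in $\mathcal X$. If $x$ is a point where $\partial\mathcal X$ is differentiable, this forces $v(x,\theta)\cdot\nu(x)=0$. ∎

Let $\dot f^{(s)}(\xi)$ be the derivative of $f^{(s)}$ along the stratum of $\xi$, in the direction $(v(\xi),e)$. We omit the argument $\theta$ when it is clear, and we write $Dg[\,\cdot\,]$ for the differential of $g$.

**Lemma 12 (Tied branches have the same derivative).** *Let $(x,\theta)\in\mathcal X\times\Omega$. For every maximizer $(y,g)$ in (2),*

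$$\dot f^{(s)}(x)=Dg\big[v(x),v(y),\dot f^{(<s)}(x),\dot f^{(<s)}(y),e\big],\tag{7}$$

*where $Dg$ is taken at the argument in (2).*

*Proof.* Take curves $x(t)$ and $y(t)$ through $x$ and $y$ as in (6), and put $\theta(t)=\theta+te$. The function

$$t\mapsto f^{(s)}(x(t),\theta(t))-g\big(x(t),y(t),f^{(<s)}(x(t),\theta(t)),f^{(<s)}(y(t),\theta(t)),\theta(t)\big)$$

is $C^1$ by property 1. It is nonnegative and vanishes at $t=0$, so its derivative there is zero. ∎

Define the discrete analogue of $\dot f$, using the pairs $(j,g)$ selected by backpropagation:

$$\dot z_i^{(s)}=Dg\big[v(X_i),v(X_j),\dot z_i^{(<s)},\dot z_j^{(<s)},e\big].\tag{8}$$

**Lemma 13.** *Consider a deterministic sequence of node configurations with $r\to0$, parameters $\theta_n\to\theta$ in $\Omega$, and nodes $i_n$ with $X_{i_n}\to x$. For any tie-breaking, $\dot z^{(s)}_{i_n}\to\dot f^{(s)}(x,\theta)$, and every cluster point of $B^{(s)}_{i_n}$ lies in $\mathcal B^{(s)}(x,\theta)$.*

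*Proof.* We use induction on $s$. Let $(j_n,g_n)$ be the pair selected for feature $s$ at node $i_n$. Every subsequence has a further subsequence along which $g_n=g$ is constant, $X_{j_n}$ tends to some $y$, and the bounded matrices $B^{(<s)}_{i_n}$ and $B^{(<s)}_{j_n}$ converge.

By Proposition 2, the features at $i_n$ and $j_n$ converge to the continuous features at $x$ and $y$. Passing to the limit in (1) shows that $(y,g)$ is a maximizer in (2). Apply the induction hypothesis at $i_n$ and at $j_n$. Since $v$ and $Dg$ are continuous, (8) tends to the right-hand side of (7). This equals $\dot f^{(s)}(x,\theta)$, whatever the subsequence. Passing to the limit in (3) gives the second claim. ∎

**Proof of the equivariant case.** Let $(x,\theta)\in K$, fix $X_1=x$, and write $Z=z_1^{(S)}$. On $K$ we have $v=0$, so $\dot f^{(S)}=e\cdot\nabla_\theta f^{(S)}$, which is continuous. By Lemma 13 and the compactness of $K$, the difference $\dot z_1^{(S)}-e\cdot\nabla_\theta f^{(S)}(x,\theta)$ tends to zero with $r$, uniformly over $K$, the configurations and the tie-breaking rules. It is also bounded. Lemma 16 then gives

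$$\mathbb E\,\dot z_1^{(S)}\longrightarrow e\cdot\nabla_\theta f^{(S)}(x,\theta)\quad\text{uniformly on }K.\tag{9}$$

We now separate the motion of $\theta$ from the motion of the nodes. With the same selected pairs, define vectors in $\mathbb R^d$ by

$$H^{(s)}_{i,k}=\mathbf 1_{k=i}\nabla_xg+\mathbf 1_{k=j}\nabla_yg+H^{(<s)}_{i,k}\nabla_\zeta g+H^{(<s)}_{j,k}\nabla_{\zeta'}g.$$

Induction on $s$ gives

$$\sum_k|H^{(s)}_{i,k}|\le C,\qquad \dot z_i^{(s)}=e\cdot B_i^{(s)}+\sum_kv(X_k)\cdot H^{(s)}_{i,k}.$$

The last argument in the proof of Proposition 2, applied to the variables $X_2,\dots,X_n$, shows that $H^{(S)}_{1,k}=\nabla_{X_k}Z$ almost surely for $k\ge2$. Since $v(X_1)=0$,

$$e\cdot\mathbb EB_1^{(S)}=\mathbb E\,\dot z_1^{(S)}-R_n,\qquad R_n=\mathbb E\sum_{k\ge2}v(X_k)\cdot\nabla_{X_k}Z.\tag{10}$$

It remains to show that $R_n\to0$ uniformly on $K$. Consider the Lipschitz function

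$$\varphi(y)=(n-1)\big(\mathbb E[Z\mid X_2=y]-\mathbb EZ\big).$$

Its gradient is $(n-1)\,\mathbb E[\nabla_{X_2}Z\mid X_2=y]$ almost everywhere. The function $Z$ is symmetric in $X_2,\dots,X_n$, and $q$ is bounded below. Therefore

$$R_n=\int_{\mathcal X}qv\cdot\nabla\varphi\,dy,\qquad\int_{\mathcal X}|\nabla\varphi|\,dy\le C\,\mathbb E\sum_{k\ge2}|\nabla_{X_k}Z|\le C.$$

Moreover, $\varphi(X_2)=(n-1)\,\mathbb E[Z-Z'\mid X_2]$, so Theorem 5 gives

$$\int_{\mathcal X}|\varphi|\,dy\le C\varepsilon_n(\ln n)^{2S-1}.$$

Fix $\gamma>0$, and choose a polynomial vector field $w(y,\theta)$ with $|w-qv|\le\gamma$ on $\mathcal X\times\pi(K)$. By Lemma 11, $|w\cdot\nu|\le\gamma$ almost everywhere on $\partial\mathcal X$. Theorem 20 gives

$$|R_n|\le\gamma\int_{\mathcal X}|\nabla\varphi|+\gamma\int_{\partial\mathcal X}|\varphi|+\|\operatorname{div}_yw\|_\infty\int_{\mathcal X}|\varphi|\le C\gamma+C_\gamma\,\varepsilon_n(\ln n)^{2S-1},$$

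where $C$ does not depend on $\gamma$. Let $n\to\infty$ and then $\gamma\to0$. Together with (9) and (10), this proves the claim in the direction $e$. We conclude by letting $e$ run over a basis. ∎

**Proof of the invariant case.** Let $\theta_n\to\theta$ in $\Omega$. We have

$$\mathbb E\,\overline B_n(\theta_n)=\int\frac1n\sum_i\mathbb E\big[B_i^{(S)}(\theta_n)\mid X_i=x\big]\,dP(x).$$

For $P$-almost every $x$, the points $(x,\theta_n)$ eventually lie in a compact subset of $U$. The equivariant case is uniform over tie-breaking rules, so by relabeling it is uniform in $i$. The integrand is thus bounded and tends to $\nabla_\theta f^{(S)}(x,\theta)$, and the integral tends to $\nabla\mathcal L(\theta)$. Since the sequence $\theta_n$ was arbitrary and $\nabla\mathcal L$ is continuous, the convergence is uniform on compact sets. ∎

## Appendix C. The Two-Layer Example

Let $h(u)=\max_ka_k\cdot u$ be the support function of the simplex $\mathcal X$. The simplex contains the ball of radius $1/d$ centered at $0$, so $h(u)\ge|u|/d$.

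### C.1 Proof of Proposition 9

Let $\theta$ be interior to $\mathcal X$. The logarithm of $W(y,w)\,m^{(1)}(w,\theta)$ is

$$\psi_0(y,w,\theta)=\tfrac12|w|^2+w\cdot(y-\theta)-\tfrac12|y|^2+|\theta|^2.\tag{11}$$

It is strictly convex in $w$, so its maximizers over $\mathcal X$ are vertices. This gives

$$\ln f^{(1)}(y)=\tfrac12+h(y-\theta)-\tfrac12|y|^2+|\theta|^2,$$

$$\ln f^{(2)}(x)=-\tfrac12\big(1+|\theta|^2+|x-\theta|^2\big)+\max_{y\in\mathcal X}\big\{x\cdot(y-\theta)-h(y-\theta)\big\}.$$

The last maximum is $0$. It is attained at $y=\theta$, and only there if $x$ is interior. Hence $\mathcal L(\theta)=\frac12(1+|\theta|^2)$.

The readout selects $x=\theta$, the second layer then selects $y=\theta$, and the first layer then selects any vertex. By (11), at every point of $\mathcal X$ the set $\mathcal B^{(S)}$ is $\{2\theta-a_k:0\le k\le d\}$. Its points are affinely independent.

To check regularity, let $\lambda_k(x)=(1+d\,a_k\cdot x)/(d+1)$ be the barycentric coordinates. Partition the pairs $(x,\theta)$ according to the sets

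$$I=\{k:a_k\cdot(x-\theta)=h(x-\theta)\},\qquad J=\{k:\lambda_k(x)=0\}.$$

The strata are relatively open polyhedra, and all the features are smooth on them. Passing to a limit point can only enlarge $I$ and $J$, which shrinks the tangent space. This gives properties 1 and 3.

If $k\in J$, then $a_k\cdot(x-\theta)<0$, so $I\cap J=\emptyset$. Given $e$, choose $v$ such that

$$a_k\cdot v=a_k\cdot e-\frac1{|I|}\sum_{l\in I}a_l\cdot e\quad(k\in I),\qquad a_k\cdot v=0\quad(k\notin I).$$

This is possible because the prescribed numbers sum to zero. The vector $(v,e)$ is tangent to the stratum, which gives property 2.

Finally, $\overline B_n=B_1^{(S)}$. By Corollary 7, integrated over $X_1$, it converges in law to $2\theta-Y$, where $Y$ is a random vertex with $2\theta-\mathbb EY=\theta$. Hence $\mathbb P(Y=a_k)=\lambda_k(\theta)$. ∎

### C.2 Proof of Theorem 10

Set $\kappa=1/(24d^2)$ and $b=\kappa/40$. We work on the two events of Lemma 16, whose constant $A$ is fixed at the end. In particular $r\le C\varepsilon_n$. All parameters below satisfy $|\theta|\le2b$.

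**Reduction to a min-max problem.** For small $\delta$, the kernel is positive on $\mathcal X^2$, and $m^{(2)}$ is positive and strictly decreasing in $z$ on the relevant interval. Put

$$\psi(y,w,\theta)=-\ln m^{(2)}\big(W(y,w)\,m^{(1)}(f^{\rm in}(w),\theta),\theta\big),$$

$$c(y)=-\ln\max_{x\in\mathcal X}W(x,y),\qquad c_j=-\ln\max_{i\ne j}W(X_i,X_j).$$

Then $\mathcal L(\theta)=\min_{y\in\mathcal X}\Psi(y,\theta)$ and $\mathcal L_n(\theta)=\min_j\phi_j(\theta)$, where

$$\Psi(y,\theta)=c(y)+\max_{w\in\mathcal X}\psi(y,w,\theta),\qquad\phi_j(\theta)=c_j+\max_{l\ne j}\psi(X_j,X_l,\theta).$$

We have $|\phi_j(\theta)-\Psi(X_j,\theta)|\le Cr$. Backpropagation returns $\nabla_\theta\psi(X_j,X_l,\theta)$ for a minimizing $j$ and a maximizing $l$.

Without perturbation, $c=0$ and $\psi=\psi_0$. The only minimizer is then $y=\theta$, the maximizers $w$ are vertices, $\nabla_\theta\psi_0=2\theta-w$, and $\nabla_y\psi_0=w-y$.

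As $\delta\to0$, $\psi$ tends to $\psi_0$ in $C^1$, and both $c$ and its Lipschitz constant tend to zero. For the last point, note that almost everywhere $\nabla c(y)=-\nabla_y\ln W(x,y)=y-x+O(\delta)$, where $x$ is a maximizer, and $x$ tends to $y$ uniformly.

Let $V_k=\{w\in\mathcal X:|w-a_k|\le\kappa/2\}$. By compactness, the following hold for small $\delta$ and large $n$.

- The minimizers $y$ and $X_j$ have norm at most $3b$. The maximizers $w$ and $X_l$ lie in $\bigcup_kV_k$, and each $V_k$ contains a node.
- For $|y|\le8b$ and $w\in V_k$, the function $c(y)+\psi(y,w,\theta)-a_k\cdot(y-\theta)$ is $\kappa$-Lipschitz in $y$ and $\kappa$-Lipschitz in $\theta$.

Define $\Psi_k$ and $\phi_{j,k}$ by restricting the maxima in $\Psi$ and $\phi_j$ to $V_k$. Then $\Psi=\max_k\Psi_k$, and

$$\mathcal L_n=\min_{j:\,|X_j|\le3b}\ \max_k\ \phi_{j,k},\qquad \theta\mapsto\phi_{j,k}(\theta)+a_k\cdot\theta\ \text{ is $\kappa$-Lipschitz}.\tag{12}$$

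At each $\theta$, backpropagation determines a *label* $(j,k)$ such that

$$\phi_{j,k}(\theta)=\phi_j(\theta)=\mathcal L_n(\theta),\qquad|\overline B_n(\theta)+a_k|\le\kappa.\tag{13}$$

**Proof of assertion 1.** By (13), $|\overline B_n|\ge1-\kappa\ge9/10$. If $y$ minimizes $\Psi(\cdot,\theta)$, then $|y+\theta'-\theta|\le7b$, and

$$\mathcal L(\theta')\le\Psi(y+\theta'-\theta,\theta')\le\mathcal L(\theta)+2\kappa|\theta'-\theta|.$$

So $\mathcal L$ is $2\kappa$-Lipschitz, and $2\kappa\le1/10$. ∎

Combining this with (4), we record that

$$|\mathcal L_n(\theta')-\mathcal L_n(\theta)|\le2\kappa|\theta'-\theta|+C\varepsilon_n.\tag{14}$$

**Lemma 14.** *Let $F=\max_{0\le k\le d}F_k$ on a ball, where each $F_k(u)-a_k\cdot u$ is $\kappa$-Lipschitz. Let $u$ be an interior point. If all the $F_k(u)$ are equal, then $F(u')\ge F(u)+(1/d-\kappa)|u'-u|$ on the ball. Otherwise, $F$ decreases at rate at least $1/d-\kappa$ in some direction from $u$. The same holds with $-a_k$ in place of $a_k$.*

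*Proof.* The first case follows from $h(u'-u)\ge|u'-u|/d$. If $F_k(u)<F(u)$, move in the direction $a_k$ and use $a_l\cdot a_k=-1/d$ for $l\ne k$. The last statement follows by reflection. ∎

**Proof of assertion 2.** Let $\theta^*$ minimize $\mathcal L_n(\theta)+|\theta-\theta_0|/(2d)$ over $|\theta|\le2b$. By (14), $|\theta^*-\theta_0|\le C\varepsilon_n$, so $\theta^*$ is interior. Let $j$ be any minimizing index at $\theta^*$. Since $1/d-\kappa>1/(2d)$, the second case of Lemma 14 for $\phi_j$ would contradict the choice of $\theta^*$. So every such $\phi_j$ has a strict minimum at $\theta^*$, and $\theta^*$ is a strict local minimum of $\mathcal L_n$. The count follows by packing the ball $\{|\theta|\le b\}$ with disjoint balls of radius $C\varepsilon_n$. ∎

For assertion 3, the difficulty is that a gradient step may increase $\mathcal L_n$. The next lemma shows that, over any number of steps, a net displacement still forces a proportional decrease. Write $\ell_t=\mathcal L_n(\theta_t)$, and let $(j_t,k_t)$ be the label at $\theta_t$.

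**Lemma 15.** *Suppose that $\theta_0,\dots,\theta_T$ lie in $\{|\theta|\le2b\}$, and that $j_0,\dots,j_{T-1}$ take at most $N\ge1$ distinct values. Then, with $C$ depending only on $d$,*

$$\ell_T-\ell_0\le-\frac{|\theta_T-\theta_0|}{2d^2}+C\eta N^{d+2}.$$

*Proof.* Let $\beta=1/d+3\kappa$. By (12) and (13), for all $(j,k)$ in (12),

$$\phi_{j,k}(\theta_{t+1})-\phi_{j,k}(\theta_t)\le-\eta\,a_k\cdot a_{k_t}+3\kappa\eta=\eta\beta-\eta\big(1+\tfrac1d\big)\mathbf 1_{k=k_t}.\tag{15}$$

In particular, $\ell_{t+1}-\ell_t\le\eta\beta$. Cut the steps into consecutive blocks of length $M=8d^2N$, leaving a shorter remainder. Call a block *full* if $k_t$ takes all $d+1$ values in it.

*Blocks that are not full.* In such a block, some value $k$ occurs at least $M/d$ times. Let $s_1$ be the first step of the block with $k_{s_1}=k$, and let $t_1\ge s_1$ be the last step of the block with the same label as $s_1$. Let $s_2$ be the first step after $t_1$ with $k_{s_2}=k$, and continue in this way to the end of the block.

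The indices $j_{s_i}$ are distinct, so there are at most $N$ intervals. Hence all but at most $N$ occurrences of $k$ lie in $\bigcup_i[s_i,t_i)$. By (13), $\ell_{t_i}-\ell_{s_i}$ is the increment of the single function $\phi_{j_{s_i},k}$. We use (15) on these intervals, and the bound $\eta\beta$ for the other steps. The increment of $\ell$ over the block is then at most

$$\eta\beta M-\eta\Big(1+\frac1d\Big)\Big(\frac Md-N\Big)\le-\frac{7\eta M}{8d^2}+2\eta N=-\frac{5\eta M}{8d^2}.$$

The displacement $\Delta$ of $\theta$ over the block satisfies $|\Delta|\le\frac54\eta M$. So the increment of $\ell$ is at most $-|\Delta|/(2d^2)$.

*Full blocks.* Give each full block a signature $(j^0,\dots,j^d)$ such that every $(j^k,k)$ occurs in it as a label. Consider two full blocks, possibly equal, with the same signature. Let $s$ be the start of the first, let $t$ be the end of the second, and put $\Delta=\theta_t-\theta_s$.

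The functions $\phi_{j,k}$ and $\mathcal L_n$ are 2-Lipschitz. By (13), each $\phi_{j^k,k}$ is therefore within $C\eta M$ of $\mathcal L_n$ at both $\theta_s$ and $\theta_t$. By (12),

$$|a_k\cdot\Delta+\ell_t-\ell_s|\le\kappa|\Delta|+C\eta M\qquad\text{for all }k.$$

Averaging over $k$ gives $|\ell_t-\ell_s|\le\kappa|\Delta|+C\eta M$. It follows that $|\Delta|/d\le h(\Delta)\le2\kappa|\Delta|+C\eta M$. Hence both $|\Delta|$ and $|\ell_t-\ell_s|$ are at most $C\eta M$.

*Summation.* Scan the blocks in order. On meeting a full block, jump to the end of the last block with the same signature. There are at most $N^{d+1}$ jumps. Over each jump, and over the remainder, the increment of $\ell$ is at most $-|\Delta|/(2d^2)+C\eta M$, where $\Delta$ is the corresponding displacement. Over each of the other blocks it is at most $-|\Delta|/(2d^2)$. Summing these bounds and using the triangle inequality proves the lemma. ∎

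**Proof of assertion 3.** Since $2\kappa<1/(2d^2)$, Lemma 15 and (14) give a constant $C_1$ such that, under the hypotheses of that lemma,

$$|\theta_T-\theta_0|\le C_1\big(\varepsilon_n+\eta N^{d+2}\big).\tag{16}$$

Suppose that $T$ is the first time with $|\theta_T-\theta_0|>2C_1\varepsilon_n$. For large $n$, the points $\theta_0,\dots,\theta_T$ lie in $\{|\theta|\le2b\}$.

We bound $N$. Let $y^*$ minimize $\Psi(\cdot,\theta_0)$. The first case of Lemma 14 must hold at $y^*$, so

$$\Psi(y,\theta_0)\ge\mathcal L(\theta_0)+\frac{|y-y^*|}{2d}\qquad\text{for }|y|\le8b.$$

For $t<T$, we have $|\theta_t-\theta_0|\le2C_1\varepsilon_n$. Using (13), (14) and (4),

$$\Psi(X_{j_t},\theta_0)\le\phi_{j_t}(\theta_t)+C\varepsilon_n=\mathcal L_n(\theta_t)+C\varepsilon_n\le\mathcal L(\theta_0)+C\varepsilon_n.$$

All the $X_{j_t}$ with $t<T$ therefore lie within $A\varepsilon_n$ of $y^*$, for a constant $A$ independent of $\theta_0$, $\eta$ and $n$. Lemma 16 with this $A$ gives $N\le C\ln n$. Then $\eta N^{d+2}\le Cn^{-1/d}\le\varepsilon_n$ for large $n$, and (16) contradicts the definition of $T$. ∎

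## Appendix D. Useful Results

**Lemma 16.** *For $n$ large enough, $\mathbb P(r>C\varepsilon_n\mid X_1=x)\le n^{-3}$ for all $x\in\mathcal X$. For every $A>0$ there is $A'$ such that, for $n$ large enough, with probability at least $1-n^{-3}$ no ball of radius $A\varepsilon_n$ contains more than $A'\ln n$ nodes.*

*Proof.* Since the boundary is Lipschitz and $q$ is bounded below, a ball of radius $t\le1$ centered in $\mathcal X$ has probability at least $c\,t^d$, for some $c>0$. This is the volume retaining property of Cordonnier et al. (2024). Take $t=C\varepsilon_n/2$ and a $t$-net of $\mathcal X$ with $O(n)$ points. Split $X_2,\dots,X_n$ into two halves. One half misses the ball of radius $t$ around a given net point with probability at most $\exp(-c\,t^d\lfloor(n-1)/2\rfloor)$. For $C$ large, a union bound gives the first claim.

Every ball of radius $A\varepsilon_n$ that meets $\mathcal X$ is contained in one of $O(n)$ fixed balls of radius $3A\varepsilon_n$. The number of nodes in each of these is binomial with mean $O(\ln n)$. Chernoff's inequality and a union bound give the second claim. ∎

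**Theorem 17 (van den Dries and Miller, 1996, 4.8).** *Let $F$ be a definable map on a closed definable set $E$, and let $k\ge1$. Then $E$ has a finite partition into definable $C^k$ submanifolds that satisfies Whitney's condition (a), and such that $F$ is $C^k$ on each of them.*

**Theorem 18 (Michael, 1956).** *Let $A$ map a metric space to the nonempty closed convex subsets of $\mathbb R^d$. Suppose that $A$ is lower semicontinuous, that is, $\operatorname{dist}(w,A(\xi_k))\to0$ whenever $\xi_k\to\xi$ and $w\in A(\xi)$. Then there is a continuous map $v$ with $v(\xi)\in A(\xi)$ for all $\xi$.*

**Theorem 19 (Boppana, 1997).** *Let $h:\{0,1\}^n\to\{0,1\}$ be computed by a circuit of size $M\ge2$ and depth $D\ge1$, with AND and OR gates of unbounded fan-in and negations not counted in the depth. For uniform $\omega$,*

$$\sum_k\mathbb P\big(h(\omega)\ne h(\omega^k)\big)\le C_D(\ln M)^{D-1}.$$

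**Theorem 20 (Evans and Gariepy, 1992, Section 4.3).** *Let $\mathcal X$ be as in Section 2.1. There is a constant $C$ such that, for every Lipschitz function $\varphi$ and every $C^1$ vector field $w$,*

$$\int_{\partial\mathcal X}|\varphi|\le C\int_{\mathcal X}\big(|\varphi|+|\nabla\varphi|\big),\qquad\int_{\mathcal X}w\cdot\nabla\varphi=\int_{\partial\mathcal X}\varphi\,w\cdot\nu-\int_{\mathcal X}\varphi\operatorname{div}w.$$

## References

R. Abeyaratne, C. Chu, and R. D. James. Kinetics of materials with wiggly energies: theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy. *Philosophical Magazine A*, 73:457–497, 1996.

J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 18:556–572, 2007.

J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

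R. B. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 63:257–261, 1997.

J. Cerviño, L. Ruiz, and A. Ribeiro. Learning by transference: training graph neural networks on growing graphs. *IEEE Transactions on Signal Processing*, 71:233–247, 2023.

M. Cordonnier, N. Keriven, N. Tremblay, and S. Vaiter. Convergence of message-passing graph neural networks with generic aggregation on large random graphs. *Journal of Machine Learning Research*, 25, 2024. arXiv:2304.11140.

J. M. Danskin. *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer, 1967.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

M. Grohe. The descriptive complexity of graph neural networks. In *Logic in Computer Science*, 2023.

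N. Keriven, A. Bietti, and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. In *Advances in Neural Information Processing Systems*, 2020.

N. Keriven and Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.

E. Levin, Y. Ma, M. Díaz, and S. Villar. On transferring transferability: towards a theory for size generalization. arXiv:2505.23599, 2025.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40:607–620, 1993.

J. Mather. Notes on topological stability. *Bulletin of the American Mathematical Society*, 49:475–506, 2012.

M. Meitz and A. Shapiro. Minimax asymptotics. arXiv:2504.11269, 2025.

E. Michael. Continuous selections I. *Annals of Mathematics*, 63:361–382, 1956.

E. Pauwels. Conservative parametric optimality and the ridge method for tame min-max problems. arXiv:2104.00283, 2021.

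L. Ruiz, L. Chamon, and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. In *Advances in Neural Information Processing Systems*, 2020.

S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272, 2024.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094, 1996.

M. Yan, Z. Wang, and S. Tang. Zero-shot size transfer for neural ODEs on sparse random graphs: graphon limits and adjoint convergence. arXiv:2606.26662, 2026.
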